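# Program Synthesis with Infinitely Many Inaccuracies: Exact Thresholds Between Noisy, Incomplete and Imperfect Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain proved hierarchy and tradeoff theorems for identifying programs from data whose inaccuracies have bounded density. We determine exactly when tolerance of one type and density of inaccuracy implies tolerance of another, and thereby answer his open questions about densities.

Tolerance of omissions of density $d$ does not imply tolerance of noise of density $d$. Tolerance of imperfect data of density $d$ implies tolerance of noise, and of omissions, of every density below $2d$. At $2d$ itself the answer depends on the arithmetical complexity of the real number $d$. For uniform density, the threshold for omissions drops to $d/(1-d)$.

The classification covers explanatory and behaviorally correct identification with any number of anomalies. The one exception is a behaviorally correct inclusion, which is obtained only with a larger finite number of anomalies.

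## 1 Introduction

A learner in Gold's model [7] watches the values of a function arrive one at a time and keeps proposing programs for it. It succeeds if its proposals are eventually right. Real observations are less reliable than this. They may include false values (*noisy* data), lack true ones (*incomplete* data), or do both (*imperfect* data). Finitely many such faults were studied by Osherson, Stob and Weinstein [10] and by Fulk and Jain [6].

Jain [8] allowed infinitely many faults, bounding either their density or their uniform density. He showed that each type of fault gives a strict hierarchy in the density. For explanatory identification, he also showed that a class learnable despite omissions of density $d$ is learnable despite noise of any smaller density. He asked whether this holds at equal densities, for explanatory or behaviorally correct identification. He also asked whether tolerance of imperfect data of density $d$ implies tolerance of noise, or of omissions, of density $2d$.

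We know of no later answer to these questions. Recent work on noise and omissions [1, 11], including infinitely many of them [9], concerns generating elements of a language, and does not compare Jain's criteria.

Theorem 7 below extends Jain's hierarchy and tradeoff theorems to a necessary and sufficient condition for inclusion. His first question has a negative answer for every $d<1$. The answer to the second varies with $d$. It is positive for noise exactly when the rationals *below* $d$ form a $\Sigma_2$ set, and for omissions exactly when the rationals *above* $d$ do. These classes of reals belong to the hierarchy of Zheng and Weihrauch [14]. They also occur as the lower and upper densities of recursive sets [4].

Sections 2 and 3 give the definitions and some tools. Section 4 states the classification and proves the separations that rest on density alone. Section 5 compares the types of inaccuracy and completes the proof.

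## 2 Preliminaries

### 2.1 Notation

For standard recursion theory, including the limit lemma and the relativized recursion theorem with parameters, see [13]. An *interval* is a nonempty finite interval of $\mathbb N$. Tuples of finite objects are coded by $\langle\cdots\rangle$.

We fix an acceptable programming system $\varphi$. The halting set is $K$, and $W_i^O$ is the $i$-th set r.e. in the oracle $O$. Recall that $\Sigma_2^K=\Sigma_3$.

Let $f$ be total and $a\in\mathbb N\cup\{*\}$. A program $p$ is *$a$-correct* for $f$ if $\varphi_p(x)\ne f(x)$ for at most $a$ arguments $x$, where "at most $*$" means finitely many. Divergence counts as an error. An error at which $\varphi_p$ is defined is *convergent*.

For real $d$, let $\mathrm{Low}(d)$ and $\mathrm{Up}(d)$ be the sets of rationals strictly below and strictly above $d$. For rational $s\in(0,1)$, put
$$B_s=\{x\mid \lfloor s(x+1)\rfloor>\lfloor sx\rfloor\}.$$
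This set is periodic and omits $0$. For every interval $J$, the size of $B_s\cap J$ differs from $s|J|$ by less than $1$.

### 2.2 Information Sequences and Learning Machines

An *information sequence* $G$ is an infinite sequence of pairs of natural numbers. Its range is $\mathrm{content}(G)$, and $G[t]$ consists of its first $t$ terms. We say that $G$ *shows* $y$ at $x$ if $(x,y)\in\mathrm{content}(G)$. The *listing* of a function on a set presents its values there in increasing order of argument.

Finite sequences are denoted by $\sigma,\tau$, and concatenation by juxtaposition. Let $b(\sigma)$ be the least number exceeding the length of $\sigma$ and all arguments occurring in it. An *inductive inference machine* (IIM) is a total recursive map from finite sequences to programs.

### 2.3 Fundamental Function Identification Paradigms

**Definition 1** [2, 3, 7] Let $a\in\mathbb N\cup\{*\}$.

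(a) $\mathbf M$ *$\mathbf{Ex}^a$-succeeds* for $f$ on $G$ if $\mathbf M(G[t])$ converges to a program that is $a$-correct for $f$.

(b) $\mathbf M$ *$\mathbf{Bc}^a$-succeeds* for $f$ on $G$ if $\mathbf M(G[t])$ is $a$-correct for $f$ for almost all $t$.

Throughout, $\mathbf I$ is one of these criteria and $a$ is its superscript. We omit the superscript $0$. Note that $\mathbf{Ex}$-success implies $\mathbf I$-success, which implies $\mathbf{Bc}^*$-success. We associate an oracle with $\mathbf I$:
$$O=K\ \text{ if }\mathbf I=\mathbf{Bc}^*,\qquad O=\emptyset\ \text{ otherwise.}$$
This oracle is available for free, by the idea behind Harrington's theorem on $\mathbf{Bc}^*$ (see [3]).

**Lemma 2** *For every total machine $\mathbf M$ with oracle $O$, some IIM $\mathbf I$-succeeds wherever $\mathbf M$ does.*

PROOF. Only $\mathbf I=\mathbf{Bc}^*$ needs an argument. Write $\mathbf M(\sigma)=\lim_x m(\sigma,x)$ with $m$ recursive. On $\sigma$, output a program for $x\mapsto\varphi_{m(\sigma,x)}(x)$. This function is a finite variant of $\varphi_{\mathbf M(\sigma)}$. ∎

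We also need a form of the locking sequence argument of Blum and Blum [2]. If $\mathbf I=\mathbf{Ex}^a$, call a set of programs *settled* when it has at most one member. If $\mathbf I=\mathbf{Bc}^a$, call it settled when all its members are $a$-correct for the target $f$.

**Lemma 3** *Let $S$ be an information sequence, and let each $\mathcal T_k(\sigma)$ be a set of finite sequences. A* run *starts from the empty $\sigma_0$ and proceeds by*
$$\sigma_{k+1}=\sigma_k\tau_kS(k),\qquad \tau_k\in\mathcal T_k(\sigma_k).$$
*Suppose $\mathbf M$ $\mathbf I$-succeeds for $f$ on the union of every infinite run. Then some finite run ends in a $\sigma_k$ for which $\{\mathbf M(\sigma_k\tau)\mid\tau\in\mathcal T_k(\sigma_k)\}$ is settled.*

PROOF. Otherwise we can always choose $\tau_k$ so that $\mathbf M(\sigma_k\tau_k)$ differs from $\mathbf M(\sigma_k)$ (for $\mathbf{Ex}^a$) or is not $a$-correct (for $\mathbf{Bc}^a$). Then $\mathbf M$ fails on the union. ∎

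## 3 Inaccurate Data

### 3.1 Densities

Let $\Delta$ be $\mathbf D$ (density) or $\mathbf{UD}$ (uniform density). The $\mathbf D$-intervals are those beginning at $0$. Every interval is a $\mathbf{UD}$-interval.

**Definition 4** (cf. [12]) For $A\subseteq\mathbb N$, let
$$\delta_\Delta(A)=\lim_{n\to\infty}\ \sup\{\,|A\cap J|/|J| : J\text{ is a }\Delta\text{-interval},\ |J|\ge n\}.$$
The set $A$ is *$(q,k)$-thin* if $|A\cap J|\le q|J|+k$ for every $\Delta$-interval $J$.

We write $\delta$ when $\Delta$ is understood. Finite changes do not affect $\delta$, and $\delta_{\mathbf D}\le\delta_{\mathbf{UD}}$. A $(q,k)$-thin set has $\delta\le q$. A set with $\delta<q$ is $(q,k)$-thin for some $k$.

For a finite or infinite set $A=\{a_0<a_1<\cdots\}$, put $A\circ R=\{a_i\mid i\in R\}$. The members of $A$ in an interval have consecutive indices. Hence, if $R$ is periodic with density $r$,
$$\delta(A\circ R)=r\,\delta(A).\tag{1}$$

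**Lemma 5** *Let $1\le b_0\le b_1\le\cdots$ and $q_k\to d$, with all $q_k\ge0$. If each $F_k\subseteq[(k+2)b_k,\,b_{k+1})$ is $(q_k,1)$-thin, then $F=\bigcup_kF_k$ has $\delta(F)\le d$.*

PROOF. Let $J$ be a $\Delta$-interval meeting $F$, and let $F_k$ be the last set it meets. The earlier sets lie below $b_k$. If $J$ meets one of them, then $|J|\ge(k+1)b_k$. In either case,
$$|F\cap J|\le\bigl(q_k+\tfrac1{k+1}\bigr)|J|+1 .$$
Use this bound for large $k$, and the bound $|F\cap J|\le b_{k+1}$ for the finitely many remaining $k$. ∎

### 3.2 Identification Criteria on Inaccurate Information Sequences

Let $E(G,f)$ be the set of $x$ at which the set of values shown by $G$ is not $\{f(x)\}$.

**Definition 6** [8]

(a) $G$ has type $\mathbf N$ for $f$ if $\mathrm{graph}(f)\subseteq\mathrm{content}(G)$ and $G$ shows finitely many values at each argument. It has type $\mathbf{In}$ if $\mathrm{content}(G)\subseteq\mathrm{graph}(f)$. Every $G$ has type $\mathbf{Im}$.

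(b) For a type $\mathbf X$, a *$\Delta\mathbf X^d$-sequence* for $f$ is a $G$ of type $\mathbf X$ for $f$ with $\delta_\Delta(E(G,f))\le d$.

(c) $\mathcal C\in\Delta\mathbf X^d\mathbf I$ if a single IIM $\mathbf I$-succeeds for every $f\in\mathcal C$ on every $\Delta\mathbf X^d$-sequence for $f$.

Put $w_{\mathbf N}=w_{\mathbf{In}}=1$ and $w_{\mathbf{Im}}=2$. Whenever we write $\mathbf X^d$, we assume $0\le w_{\mathbf X}d<1$. For larger $d$, any two functions have a common admissible sequence.

Lowering $d$, replacing $\mathbf D$ by $\mathbf{UD}$, or replacing $\mathbf{Im}$ by another type leaves fewer admissible sequences. We call the resulting inclusions *trivial*.

## 4 Hierarchy Results

The main theorem compares any two kinds of inaccurate data under a common success criterion. Put
$$h_{\mathbf D}(d)=2d,\qquad h_{\mathbf{UD}}(d)=\frac d{1-d}.$$
Recall that $\Sigma_2^O$ is $\Sigma_3$ for $\mathbf{Bc}^*$ and is $\Sigma_2$ for every other criterion.

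**Theorem 7** *The inclusion*
$$\Delta\mathbf X^d\mathbf I\subseteq\Delta'\mathbf Y^e\mathbf I$$
*fails if $(\Delta,\Delta')=(\mathbf{UD},\mathbf D)$. For the other three pairs, apart from the case excluded below, it holds if and only if the condition in this table is met.*

| | $\mathbf Y=\mathbf N$ | $\mathbf Y=\mathbf{In}$ | $\mathbf Y=\mathbf{Im}$ |
|---|---|---|---|
| $\mathbf X=\mathbf N$ | $e\le d$ | never | never |
| $\mathbf X=\mathbf{In}$ | $e<d$ | $e\le d$ | never |
| $\mathbf X=\mathbf{Im}$ | $e<2d$, or $e=2d$ and $\mathrm{Low}(d)\in\Sigma_2^O$ | $e<h_\Delta(d)$, or $e=h_\Delta(d)$ and $\mathrm{Up}(d)\in\Sigma_2^O$ | $e\le d$ |

*The excluded case is $\mathbf X=\mathbf{In}$, $\mathbf Y=\mathbf N$, $e<d$ and $\mathbf I=\mathbf{Bc}^a$ with $a$ finite and positive. There the inclusion holds with $\mathbf{Bc}^{a'}$ on the right, for a finite $a'$ depending only on $a$ and $d$.*

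Parts (a) and (b) of the following corollary concern the questions left open in [8].

**Corollary 8**

(a) *For all $d<1$ and all $\Delta$ and $\mathbf I$, we have $\Delta\mathbf{In}^d\mathbf I\not\subseteq\Delta\mathbf N^d\mathbf I$.*

(b) *For $d<1/2$, we have $\mathbf{DIm}^d\mathbf{Ex}\subseteq\mathbf{DN}^{2d}\mathbf{Ex}\cap\mathbf{DIn}^{2d}\mathbf{Ex}$ if and only if $d$ is the limit of a recursive sequence of rationals.*

(c) *For $0<d<1/2$, we have $\mathbf{UDIm}^d\mathbf I\not\subseteq\mathbf{UDIn}^{2d}\mathbf I$.*

For (b), both cuts are r.e. in $K$ exactly when $d$ is recursive in $K$, and the limit lemma applies. Either inclusion in (b) can hold without the other. For $d=\sum_{n\in K'}4^{-n-1}$ only the lower cut is $\Sigma_2$, and for $1/2-d$ only the upper one is.

The proof of Theorem 7 occupies the rest of the paper. We begin with a way of reading a constant from inaccurate data.

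**Lemma 9** *Fix a type $\mathbf X$, a recursive function $\pi$, and a recursive sequence of nonempty finite sets $J_n$. Some algorithm converges to $c$ on $G$ whenever the following hold: $G$ has type $\mathbf X$ for $f$; $\pi(f(x))=c$ on $\bigcup_nJ_n$; and $w_{\mathbf X}|E(G,f)\cap J_n|<|J_n|$ for almost all $n$.*

PROOF. Say that $x$ votes for $c'$ once a value $y$ with $\pi(y)=c'$ has been shown at $x$. Accept $(n,c')$ once $c'$ has votes from all of $J_n$ (type $\mathbf N$), from some member of $J_n$ (type $\mathbf{In}$), or from more than half of $J_n$ (type $\mathbf{Im}$). For almost all $n$, the pair $(n,c)$ is eventually accepted and no other $(n,c')$ is. At time $t$, output $c'$ from an accepted pair with the largest $n\le t$. ∎

The next theorem is essentially [8, Theorems 17 and 21]. We include a proof because we also need it for $\mathbf{Bc}^*$.

**Theorem 10**

(a) *If $w_{\mathbf X}d<w_{\mathbf Y}e$, then $\mathbf{DX}^d\mathbf{Ex}-\mathbf{UDY}^e\mathbf{Bc}^*\ne\emptyset$.*

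(b) $\mathbf{UDX}^d\mathbf{Ex}-\mathbf{DY}^0\mathbf{Bc}^*\ne\emptyset$.

PROOF. The class consists of the zero function and the characteristic function of an infinite set $A$.

For (a), take $A=B_s$ with $w_{\mathbf X}d<s<w_{\mathbf Y}e$, and let $J_n$ consist of its first $n+1$ elements. For (b), take $J_n=[4^n,4^n+n]$ and $A=\bigcup_nJ_n$. On an admissible sequence, the fraction of $J_n$ lying in $E(G,f)$ has limit superior at most $d/s$ in (a) and at most $d$ in (b). So Lemma 9 finds the value of the target on $A$, which identifies the target.

The two functions have a common sequence of type $\mathbf Y$. For $\mathbf N$ use the union of their graphs, and for $\mathbf{In}$ the intersection. For $\mathbf{Im}$ use the characteristic function of $A\circ2\mathbb N$. For either target, the error set has $\delta$ equal to $\delta(A)/w_{\mathbf Y}$. Since $\delta_{\mathbf{UD}}(A)=s$ in (a) and $\delta_{\mathbf D}(A)=0$ in (b), the sequence is admissible. No program is $*$-correct for both functions. ∎

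## 5 Comparison Between Different Types of Inaccuracies

### 5.1 Inclusions

Our simulations guess how to repair the input and run a given machine on all repairs consistent with the guess. The use of compactness for this purpose comes from [8, Theorem 35]. For behaviorally correct identification we combine it with amalgamation of programs (see [3]).

**Definition 11** A *scheme* consists of two enumeration procedures. Each is given $G$, a number $c$ called a *candidate*, and a finite string $\nu$ over $\{0,1,2\}$. The first has oracle $O$ and may *reject* $(c,\nu)$. The second enumerates a set of programs.

An infinite string $\alpha$ *survives* $c$ if none of its initial segments is rejected. Let $\Pi(c,\alpha)$ be the set of programs enumerated for its initial segments. The scheme is *adequate* for $(G,f)$ if:

(A) whenever $\alpha$ survives $c$, the set $\Pi(c,\alpha)$ contains an $a$-correct program for $f$;

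(B) some $\alpha^*$ survives some $c^*$ with $\Pi(c^*,\alpha^*)$ settled.

**Lemma 12** *Fix a scheme.*

(a) *If $\mathbf I$ is $\mathbf{Ex}^a$, $\mathbf{Bc}$ or $\mathbf{Bc}^*$, some IIM $\mathbf I$-succeeds for $f$ on $G$ whenever the scheme is adequate for $(G,f)$.*

(b) *If $\mathbf I=\mathbf{Bc}^a$ with $a$ finite, some algorithm converges, on every such $G$, to an index of a procedure with the following property. Given oracle $G$ and a finite set $J$, the procedure computes a function $u_J:J\to\mathbb N$ that differs from $f$ at no more than $4a$ points.*

PROOF. Call a string $\nu$ of length $t$ *live* for $c$ if none of its initial segments is rejected within $t$ steps. Let $\Pi^\circ(c,\nu)$ be the finite set of programs enumerated for these segments within $t$ steps. We may assume that $t$ steps read only $G[t]$. The live strings form a tree whose infinite paths are the survivors.

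The live strings for which $\Pi^\circ$ contains no $a$-correct program form a subtree. By (A) and König's lemma, this subtree is finite. Taking a level above its height gives:

(†) For each $c$ there are $t_c$ and a finite set $P_c$ of $a$-correct programs such that $\Pi^\circ(c,\nu)$ meets $P_c$ for every live $\nu$ of length at least $t_c$.

*Part (a) for $\mathbf{Ex}^a$.* At time $t$, find the least $\langle c,p\rangle\le t$ for which some live $\nu$ of length $t$ has $\Pi^\circ(c,\nu)\subseteq\{p\}$. Output $p$, or $0$ if there is no such pair. A pair that fails this test fails it forever. A pair always passes if and only if some survivor has $\Pi(c,\alpha)\subseteq\{p\}$. So the machine converges by (B), and its final program is $a$-correct by (A).

*Part (a) for $\mathbf{Bc}$ and $\mathbf{Bc}^*$.* At time $t$, consider only strings of length $t$, and define two r.e. relations:

- $c$ *supports* $y$ at $x$ if, for every live $\nu$, some program in $\Pi^\circ(c,\nu)$ outputs $y$ on $x$;
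- $c$ *confirms* $y$ at $x$ if, for some live $\nu$, every program in $\Pi^\circ(c,\nu)$ outputs $y$ on $x$.

Conjecture the following program. On input $x$, it searches for $y$ and $c\le t$ such that $c$ confirms $y$ and every smaller candidate supports $y$. It then outputs $y$.

Let $t\ge c^*$, and let $t\ge t_c$ for all $c\le c^*$. Let $x$ be an argument at which all programs in the finite set
$$\Pi^\circ(c^*,\alpha^*[t])\cup\bigcup_{c\le c^*}P_c$$
are right. This covers every $x$ if $a=0$, and almost every $x$ if $a=*$.

By (†), each $c\le c^*$ supports $f(x)$ and confirms no other value. Moreover, $c^*$ confirms $f(x)$ and supports no other value. So the search ends. Its result is $f(x)$, whether the candidate found is at most $c^*$ or above it. Lemma 2 removes the oracle.

*Part (b).* Here $O=\emptyset$. Additionally reject $(c,\nu)$ if two programs enumerated for initial segments of $\nu$ converge to different values at more than $2a$ arguments. The string $\alpha^*$ still survives $c^*$, so the modified scheme is adequate and satisfies (†).

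The least $c$ having a survivor can be found in the limit. Fix a survivor $\alpha$ of this $c$. By (A) and the new test, each program in $\Pi(c,\alpha)$ has at most $3a$ convergent errors.

Given $J$, search for $t$ and $u:J\to\mathbb N$ with the following property. For every live $\nu$ of length $t$, some program in $\Pi^\circ(c,\nu)$ is seen within $t$ steps to agree with $u$ at all but at most $a$ points of $J$. By (†), the restriction of $f$ eventually qualifies. Taking $\nu=\alpha[t]$ shows that any $u$ found has at most $a+3a$ errors. ∎

We can now trade imperfection for a larger amount of noise or omission. The idea is to erase some doubtful arguments and try every value at the others. One of these trials restores the true values, and none contains too many false ones.

**Theorem 13** *Suppose $0<d<1/2$.*

(a) *If $\mathrm{Low}(d)\in\Sigma_2^O$, then $\Delta\mathbf{Im}^d\mathbf I\subseteq\Delta\mathbf N^{2d}\mathbf I$.*

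(b) *If $\mathrm{Up}(d)\in\Sigma_2^O$, then $\Delta\mathbf{Im}^d\mathbf I\subseteq\Delta\mathbf{In}^{h_\Delta(d)}\mathbf I$.*

PROOF. Let $\mathbf M$ witness $\mathcal C\in\Delta\mathbf{Im}^d\mathbf I$. Let $G$ be a sequence for $f\in\mathcal C$ admissible for the right-hand criterion, and put $Z=E(G,f)$.

It suffices to give one scheme adequate for all such $(G,f)$. Lemma 12(a) then covers every criterion except $\mathbf{Bc}^a$ with $a$ finite and positive. For these, use Lemma 12(b) and join the functions $u_J$ for $J=[n^2,(n+1)^2)$, $n\in\mathbb N$. The resulting total function $u$ differs from $f$ on a set of uniform density $0$, so $\mathbf M$ succeeds for $f$ on its listing. At time $t$, the new machine runs the currently guessed procedure for $t$ steps and applies $\mathbf M$ to the initial part of the listing obtained.

Write membership of $q$ in the relevant cut as $(\exists j)(\forall i)\,R(q,j,i)$, with $R$ recursive in $O$. Every candidate below contains a pair $(q,j)$, and we reject all its strings if some $R(q,j,i)$ fails. So a candidate with a survivor has $q$ in the cut. Conversely, each $q$ in the cut passes this test with some $j$.

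*Part (a).* The set $Z$ consists of the arguments at which at least two values are shown, so it is r.e. in $G$. Let $v(x)$ be the first value shown at $x$. Then $v=f$ outside $Z$.

Candidates are $c=\langle\sigma,q,j,k\rangle$. Regard $\alpha$ as a partition of $\mathbb N$ into the sets $A_i=\alpha^{-1}(i)$. Reject upon finding that $A_0$ meets $Z$ or that $A_2$ is not $(q,k)$-thin. Enumerate all programs $\mathbf M(\sigma\tau)$ such that each pair $(x,y)$ of $\tau$ satisfies
$$x\in A_1,\qquad\text{or}\qquad x\in A_0\text{ and }y=v(x).$$

For (A), a survivor has $\delta(A_2)\le q<d$. Hence $\sigma$ followed by the listing of $f$ on $A_0\cup A_1$ is a $\Delta\mathbf{Im}^d$-sequence for $f$. All conjectures of $\mathbf M$ on it from $\sigma$ onward are enumerated, and one of them is $a$-correct.

For (B), let $R_n$ consist of the even numbers and the numbers congruent to $1$ modulo $2^{n+1}$. The sets $Y_n=Z\circ R_n$ decrease with $n$. By (1),
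$$\delta(Y_n)\le(1+2^{-n})d,\qquad\delta(Z-Y_n)\le(1-2^{-n})d<d.$$
Apply Lemma 3 with $S$ the listing of $f$, and with $\mathcal T_n$ the finite sequences whose false pairs all have arguments in $Y_n$. For every $n$, the error set of an infinite run lies in $Y_n$ apart from finitely many points. It therefore has $\delta\le d$, and the lemma supplies a sequence $\sigma_n$.

Take $\sigma=\sigma_n$ and
$$A_0=\mathbb N-Z,\qquad A_1=Y_n,\qquad A_2=Z-Y_n .$$
Choose a rational $q$ with $\delta(A_2)<q<d$, and then suitable $j$ and $k$. This partition survives. Every $\tau$ it uses lies in $\mathcal T_n$, so its set of programs is settled.

*Part (b).* Now $Z$ is the set of omitted arguments. Candidates are $c=\langle\sigma,q,j,m\rangle$ with $0<q<1$. There are no further rejections, and $\alpha$ plays no role. Enumerate $\mathbf M(\sigma\tau)$ whenever there is a finite $(q,1)$-thin set $F\subseteq[m,\infty)$ such that each pair of $\tau$ either occurs in $G$ or has its argument in $F$. Thinness of a finite set is decidable, so this enumeration is effective.

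For (A), we have $q>d$. It is enough to find a $(q,1)$-thin set $Y\subseteq Z\cap[m,\infty)$ with $\delta(Z-Y)\le d$. Then $\sigma$ followed by the listing of $f$ outside $Z-Y$ is admissible for $\mathbf M$, and all conjectures on it from $\sigma$ onward are enumerated.

- If $\Delta=\mathbf D$, then $\delta(Z\circ2\mathbb N)\le d<q$. A sufficiently late tail $Y$ of this set is $(q,0)$-thin and lies in $[m,\infty)$. Also $\delta(Z-Y)=\delta(Z)/2\le d$.
- If $\Delta=\mathbf{UD}$, take $Y=(Z\circ B_q)\cap[m,\infty)$. Every interval $J$ satisfies $|Y\cap J|\le q|Z\cap J|+1\le q|J|+1$. Also $\delta(Z-Y)\le(1-q)\,d/(1-d)\le d$.

For (B), choose rationals $q_k\in(d,1)$ tending to $d$. Let $S$ be the listing of $f$. Let $\mathcal T_k(\sigma)$ consist of the $\tau$ for which the arguments of the false pairs form a $(q_k,1)$-thin subset of $[(k+2)b(\sigma),\infty)$. By Lemma 5, every infinite run is admissible for $\mathbf M$, so Lemma 3 supplies a sequence $\sigma_k$.

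Take the candidate $\langle\sigma_k,q_k,j,(k+2)b(\sigma_k)\rangle$ with a suitable $j$. Since $G$ contains no false pair, every $\tau$ used by this candidate lies in $\mathcal T_k(\sigma_k)$. So its set of programs is settled. ∎

The next theorem passes from omissions to noise. For $\mathbf{Ex}^a$ it is [8, Theorems 35 and 36]. The addition here is behaviorally correct identification.

**Theorem 14** *Suppose $0\le e<d<1$.*

(a) *If $\mathbf I$ is $\mathbf{Ex}^a$, $\mathbf{Bc}$ or $\mathbf{Bc}^*$, then $\Delta\mathbf{In}^d\mathbf I\subseteq\Delta\mathbf N^e\mathbf I$.*

(b) *For finite $a\ge1$ there is a finite $a'$, depending only on $a$ and $d$, such that $\Delta\mathbf{In}^d\mathbf{Bc}^a\subseteq\Delta\mathbf N^e\mathbf{Bc}^{a'}$.*

PROOF. Let $\mathbf M$ be the given learner, and let $G$ be a $\Delta\mathbf N^e$-sequence for a function $f$ in its class. Define $Z$, $v$ and $A_0$ as in Theorem 13(a). Fix a rational $q\in(e,d)$.

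Candidates are $\langle\sigma,k\rangle$. Reject if $\sigma$ disagrees with $v$ or has an argument in $Z$, if $A_0$ meets $Z$, or if $\mathbb N-A_0$ is not $(q,k)$-thin. Enumerate $\mathbf M(\sigma\tau)$ for all $\tau$ drawn from the graph of $v$ on $A_0$.

For a survivor, $\sigma$ followed by the listing of $v$ on $A_0$ is a $\Delta\mathbf{In}^d$-sequence for $f$. This gives (A). For (B), apply Lemma 3 with $S$ the listing of $f$ outside $Z$, allowing as continuations all finite sequences drawn from $S$. Take the resulting $\sigma$, the set $A_0=\mathbb N-Z$, and a large $k$. Part (a) now follows from Lemma 12(a).

For (b), put $r=4a(a+2)$, choose an integer $\ell\ge r/d$, and set
$$\rho=\binom{\ell}{r}^{-r},\qquad\eta=\frac\rho{a+2}.$$
Form a random set $H$ by choosing a uniformly random $r$-element subset of each block $[i\ell,(i+1)\ell)$, independently. Always $\delta_{\mathbf{UD}}(H)\le d$. Any given set of at most $r$ numbers is contained in $H$ with probability at least $\rho$.

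Lemma 12(b) provides functions $u_n$ on $[0,n\ell)$ whose error sets $E_n$ have size at most $4a$. Let $p_n(H)$ be the conjecture of $\mathbf M$ on the listing of $u_n$ outside $H$. If $E_n\subseteq H$, this input is an initial segment of the listing of $f$ outside $H$, which is admissible for $\mathbf M$. By bounded convergence, for all large $n$,
$$\Pr[E_n\subseteq H\text{ and }p_n(H)\text{ is not }a\text{-correct}]\le\eta/2.\tag{2}$$

Define a program $Q_n$ as follows. On input $x$, it searches for $y$ and a set $F\subseteq[0,n\ell)$ of size at most $4a$ such that
$$\Pr[F\subseteq H\text{ and }p_n(H)\text{ does not output }y\text{ on }x]<\eta,$$
and outputs $y$. The condition is r.e., since only $H\cap[0,n\ell)$ matters.

Assume (2), and suppose $Q_n$ has $a+1$ convergent errors. The union of their witnesses $F$ with $E_n$ has at most $r$ elements. So, with probability at least $\rho-(a+1)\eta-\eta/2>0$, the program $p_n(H)$ is $a$-correct and makes all these errors. This is impossible.

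If $Q_n$ diverges on $x$, the choice $y=f(x)$, $F=E_n$ fails. By (2), with probability at least $\eta/2$ the program $p_n(H)$ is $a$-correct and errs at $x$. Summed over $x$, the probabilities of these events total at most $a$. So $Q_n$ diverges at no more than $2a/\eta$ arguments.

Take $a'=a+\lfloor2a/\eta\rfloor$. At time $t$, the learner runs its currently guessed procedure for $t$ steps to compute $u_1,u_2,\ldots$, and outputs $Q_n$ for the last $u_n$ obtained. ∎

### 5.2 Separations

We first show that Theorem 14 fails at $e=d$. Noise can imitate rival functions whose distances from the target decrease to $d$, whereas omissions cannot display a rival's values.

**Theorem 15** *Suppose $0\le d<1$. Then $\mathbf{DIn}^d\mathbf{Ex}-\mathbf{UDN}^d\mathbf{Bc}^*\ne\emptyset$.*

PROOF. For rational $s\in(d,1)$, let $g_{s,n}$ equal $1+\langle s,n\rangle$ on $B_s\cap[n,\infty)$ and $0$ elsewhere. Let $\mathcal C$ consist of these functions and the zero function.

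A $\mathbf{DIn}^d$-sequence for $g_{s,n}$ must show a nonzero value, and that value names the function. Conjecturing the zero function until such a value appears gives $\mathcal C\in\mathbf{DIn}^d\mathbf{Ex}$.

Suppose $\mathbf M$ witnesses $\mathcal C\in\mathbf{UDN}^d\mathbf{Bc}^*$. Choose rationals $s_k\in(d,1)$ tending to $d$. Let $S$ list the zero function, and let $\mathcal T_k(\sigma)$ consist of the initial segments of the listing of $g_{s_k,(k+2)b(\sigma)}$. In an infinite run, each argument receives at most one nonzero value. By Lemma 5, the union is a $\mathbf{UDN}^d$-sequence for the zero function.

Lemma 3 now gives a finite $\sigma$ and a nonzero $g\in\mathcal C$ with the following property. On $\sigma$ followed by the listing of $g$, almost all conjectures of $\mathbf M$ are $*$-correct for the zero function. But this sequence has type $\mathbf N$ for $g$ and a finite error set, and $g$ is nonzero infinitely often. So $\mathbf M$ fails for $g$. ∎

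The remaining separations share one construction. Codes have the form $c=\langle i,z\rangle$, where $z$ is a parameter. Put
$$V_c=W_i^O,\qquad f_c(x)=\langle c,0\rangle .$$
Each application specifies uniformly recursive functions $g_{c,n}$, for $n\ge1$. Their values have first component $c$, and each differs from $f_c$ infinitely often. The *basic class* is
$$\{f_c\mid V_c\text{ is infinite}\}\ \cup\ \{g_{c,n}\mid V_c\text{ is finite with maximum }n\ge1\}.$$
Learning it amounts to extracting a bound on $V_c$ from the data. Upper bounds as advice go back to [5], and advice hidden in a single function value is used in [8, Theorem 29].

A *signal* is a decidable relation between $c$, $n$ and $G[t]$. It is *valid* for a subclass of the basic class if two conditions hold for the members of that subclass. On an admissible sequence for $f_c$, only finitely many $n$ are ever signalled for $c$. On an admissible sequence for $g_{c,n}$, the number $n$ is signalled for $c$ from some time on.

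**Lemma 16**

(a) *A subclass of the basic class that has a valid signal on $\Delta\mathbf X^d$-sequences belongs to $\Delta\mathbf X^d\mathbf I$.*

(b) *Let $\mathbf M$ be an IIM, and let $S_c$ and $T_{c,n}$ be uniformly recursive information sequences. Let $U_c$ be the union of the contents of $S_c$ and all $T_{c,n}$. There is a recursive function $i(z)$ such that, for each $z$ and $c=\langle i(z),z\rangle$, one of the following holds.*

- *Finite outcome: $V_c$ is finite with maximum $n\ge1$. For some $\sigma$ drawn from $U_c$ with all arguments below $n$, $\mathbf M$ does not $\mathbf I$-succeed for $g_{c,n}$ on $\sigma T_{c,n}$.*
- *Infinite outcome: $V_c$ is infinite. For some $G$ with $\mathrm{content}(S_c)\subseteq\mathrm{content}(G)\subseteq U_c$, $\mathbf M$ does not $\mathbf I$-succeed for $f_c$ on $G$.*

*The set of $z$ with the finite outcome is $\Sigma_2^O$.*

PROOF. (a) Find $c$ in the limit by Lemma 9, with $J_n=[0,n]$. At time $t$, use $O$ to find the largest $n\ge1$ enumerated in $V_c$ within $t$ steps. Output a fixed program for $g_{c,n}$ if this $n$ exists and is signalled. Otherwise output a fixed program for $f_c$.

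If $V_c$ is infinite, then $n$ tends to infinity and is eventually never signalled. If $V_c$ is finite, then $n$ stabilizes at its maximum and is eventually always signalled. So the machine $\mathbf{Ex}$-succeeds. Lemma 2 removes the oracle.

(b) Define a condition $C(p,c,n,k)$ as follows. If $\mathbf I\ne\mathbf{Bc}^*$, it says that $p$ has at least $k$ convergent errors for $f_c$. If $\mathbf I=\mathbf{Bc}^*$, it says that $p$ has only finitely many convergent errors for $g_{c,n}$. In both cases it is r.e. in $O$, and it holds whenever $p$ is $*$-correct for $g_{c,n}$.

By the relativized recursion theorem with parameters, choose $i(z)$ so that $V_c$ is enumerated by the following stages. Start with $\sigma_0$ empty.

> Stage $k$
>
> 1. Enumerate $n=b(\sigma_k)$ into $V_c$.
> 2. Search, by dovetailing, for $t$ such that $p_k=\mathbf M(\sigma_kT_{c,n}[t])$ satisfies $C(p_k,c,n,k)$.
> 3. Put $\sigma_{k+1}=\sigma_kT_{c,n}[t]\,S_c(k)$ and go to stage $k+1$.
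>
> End stage $k$

*Case 1: stage $k$ never ends.* Then $n=b(\sigma_k)$ is the maximum of $V_c$. From $\sigma_k$ onward, no conjecture on $\sigma_kT_{c,n}$ is $*$-correct for $g_{c,n}$. This is the finite outcome.

*Case 2: every stage ends.* Then $V_c$ is infinite. Put $G=\bigcup_k\sigma_k$. If $\mathbf I\ne\mathbf{Bc}^*$, the program $p_k$ has at least $k$ errors for $f_c$, which rules out $\mathbf I$-success. If $\mathbf I=\mathbf{Bc}^*$, no $p_k$ is $*$-correct for $f_c$, because $f_c$ differs infinitely often from each $g_{c,n}$. This is the infinite outcome.

Finally, finiteness of $W^O_{i(z)}$ is a $\Sigma_2^O$ property of $z$. ∎

The first application gives the entries marked "never". Part (a) for $\mathbf I\ne\mathbf{Bc}^*$ follows from [8, Theorems 29 and 32], and part (b) for $\mathbf{Ex}^*$ from [8, Theorem 33].

**Theorem 17** *Suppose $0\le d<1$.*

(a) $\mathbf{DN}^d\mathbf I-\mathbf{UDIn}^0\mathbf I\ne\emptyset$.

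(b) $\mathbf{DIn}^d\mathbf I-\mathbf{UDIm}^0\mathbf I\ne\emptyset$.

PROOF. Let $A=\{0,1,4,9,\ldots\}$, so that $\delta_{\mathbf{UD}}(A)=0$. We use the whole basic class, and the parameter $z$ plays no role.

(a) Let $g_{c,n}$ equal $\langle c,n\rangle$ on $A$ and agree with $f_c$ elsewhere. Signal $n$ once $\langle c,n\rangle$ has been shown at $0$. This is valid for type $\mathbf N$, since the values shown at $0$ are finitely many and include the true one.

Given $\mathbf M$, let $S_c$ and all $T_{c,n}$ be the listing of $f_c$ outside $A$. In either outcome of Lemma 16(b), $\mathbf M$ fails on a $\mathbf{UDIn}^0$-sequence for a member of the class.

(b) Let $g_{c,n}$ equal $\langle c,1\rangle$ on $A\cup[0,n)$ and agree with $f_c$ elsewhere. Signal $n$ if the first pair of $G$ lies in the graph of $g_{c,n}$. This is valid for type $\mathbf{In}$, since a first pair $(x,\langle c,0\rangle)$ excludes every $n>x$.

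Given $\mathbf M$, let $S_c$ and all $T_{c,n}$ be the listing of $f_c$. In either outcome, $\mathbf M$ fails on a $\mathbf{UDIm}^0$-sequence for a member of the class. ∎

The second application is the converse of Theorem 13. It turns any learner that works at the threshold into a definition of a cut of $d$.

**Theorem 18** *Suppose $0<d<1/2$.*

(a) *If $\mathbf{DIm}^d\mathbf I\subseteq\mathbf{UDN}^{2d}\mathbf I$, then $\mathrm{Low}(d)\in\Sigma_2^O$.*

(b) *If $h_\Delta(d)\le e<1$ and $\Delta\mathbf{Im}^d\mathbf I\subseteq\mathbf{UDIn}^e\mathbf I$, then $e=h_\Delta(d)$ and $\mathrm{Up}(d)\in\Sigma_2^O$.*

PROOF. The parameter $z$ is a pair $(\theta,s)$ of rationals in $(0,1)$. Define
$$\begin{array}{lll}
A_{s,n}=B_s\cap[n,\infty),&\lambda(\theta)=d+\theta,&\text{if }\Delta=\mathbf D;\\[3pt]
A_{s,n}=\bigcup_{j\in B_s}[jn,(j+1)n),\quad&\lambda(\theta)=d/(1-\theta),\quad&\text{if }\Delta=\mathbf{UD}.
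\end{array}$$
In both cases $A_{s,n}\subseteq[n,\infty)$, $\delta_{\mathbf{UD}}(A_{s,n})=s$ and $\lambda(d)=h_\Delta(d)$.

Let $g_{c,n}$ equal $\langle c,1\rangle$ on $A_{s,n}$ and agree with $f_c$ elsewhere. Let $\mathcal C$ consist of the members $f_c$ of the basic class with $\theta>d$, and its members $g_{c,n}$ with $s>\lambda(\theta)$.

**Claim 19** $\mathcal C\in\Delta\mathbf{Im}^d\mathbf I$.

PROOF. Call an argument *marked* once $\langle c,1\rangle$ has been shown there. Signal $n$ if some $\Delta$-interval $J$ with $|J|\ge n$ has more than $\theta|J|$ marked arguments. This is decidable from $G[t]$ and does not refer to $d$.

For a target $f_c\in\mathcal C$, every marked argument lies in the error set, which has $\delta\le d<\theta$. So only finitely many $n$ are signalled.

Now let the target be $g_{c,n}\in\mathcal C$. If $\Delta=\mathbf D$, the marked arguments have lower density at least $s-d>\theta$, so $n$ is eventually signalled. If $\Delta=\mathbf{UD}$ and $n$ were never signalled, each block $[jn,(j+1)n)$ of $A_{s,n}$ would contain at least $(1-\theta)n$ errors. The error set would then have $\delta\ge(1-\theta)s>d$, a contradiction. So the signal is valid, and Lemma 16(a) applies. □

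In each part, the assumed inclusion gives a machine $\mathbf M$ for $\mathcal C$ under the right-hand criterion. Apply Lemma 16(b) with $S_c$ the listing of $f_c$, and with $T_{c,n}$ as specified below. Write $\mathrm{Fin}(\theta,s)$ for the $\Sigma_2^O$ statement that the outcome is finite.

*Part (a).* Take $\Delta=\mathbf D$, and let $T_{c,n}$ be the listing of $g_{c,n}$.

In the finite outcome, $\mathbf M$ fails on a sequence of type $\mathbf N$ for $g_{c,n}$ with a finite error set. Hence $g_{c,n}\notin\mathcal C$. In the infinite outcome, it fails on a sequence of type $\mathbf N$ for $f_c$ whose error set lies in $B_s$. Therefore
$$\mathrm{Fin}(\theta,s)\Rightarrow s-\theta\le d,\qquad(\theta>d\text{ and }s\le2d)\Rightarrow\mathrm{Fin}(\theta,s).$$
In the second implication, $s-\theta$ can be arbitrarily close to $d$. So, for rational $r$,
$$r<d\iff(\exists\theta,s)\,[\,r<s-\theta\text{ and }\mathrm{Fin}(\theta,s)\,].$$
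This is a $\Sigma_2^O$ definition of $\mathrm{Low}(d)$.

*Part (b).* Let $T_{c,n}$ be the listing of $f_c$ outside $A_{s,n}$.

In the infinite outcome, $\mathbf M$ fails on a sequence for $f_c$ with no inaccuracies. In the finite outcome, $\sigma$ consists of values of $f_c$ below $n$, where $g_{c,n}$ agrees with $f_c$. So $\mathbf M$ fails on a $\mathbf{UDIn}^s$-sequence for $g_{c,n}$. Therefore
$$\theta>d\Rightarrow\mathrm{Fin}(\theta,s),\qquad\lambda(\theta)<s\le e\Rightarrow\neg\mathrm{Fin}(\theta,s).\tag{3}$$
If $e>\lambda(d)$, continuity of $\lambda$ gives $\theta$ and $s$ satisfying both hypotheses in (3). Hence $e=\lambda(d)$.

For rationals $0<\theta<r<1$, put $m=\lceil1/(r(r-\theta))\rceil$. We claim that
$$d<r\iff(\exists\text{ rational }\theta\in(0,r))\,(\forall j,\ 0<j<m)\ \mathrm{Fin}(\theta,j/m).$$
If $d<r$, choose $\theta\in(d,r)$ and use (3). If $r\le d$, then every $\theta\in(0,r)$ satisfies
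$$\lambda(d)-\lambda(\theta)\ge d(d-\theta)\ge r(r-\theta)\ge1/m.$$
So some $j/m$ lies in $(\lambda(\theta),e]\subseteq(0,1)$, and $\mathrm{Fin}(\theta,j/m)$ fails by (3). This proves the claim. The quantifier over $j$ is bounded, so $\mathrm{Up}(d)\in\Sigma_2^O$. ∎

PROOF OF THEOREM 7. We use the trivial inclusions freely. Theorem 10(b) handles $(\Delta,\Delta')=(\mathbf{UD},\mathbf D)$. Consider any other pair.

*Sufficiency.* The diagonal entries are trivial, and so is the last row when $d=0$. Theorem 14 gives the entry $(\mathbf{In},\mathbf N)$ and the assertion about the excluded case. Theorem 13 gives the last row at its thresholds. If $e$ is strictly below a threshold, choose a rational $d'\in(0,d)$ whose corresponding threshold is still at least $e$. Both cuts of $d'$ are recursive, so Theorem 13 applies to $d'$.

*Necessity.* Theorem 10(a) forces $w_{\mathbf Y}e\le w_{\mathbf X}d$. This settles the diagonal, and the last row when $d=0$. Theorem 17 gives the three entries marked "never", since $\mathbf{UDIm}^0\mathbf I\subseteq\mathbf{UDIn}^0\mathbf I$. Theorem 15 excludes $e=d$ in the entry $(\mathbf{In},\mathbf N)$. Theorem 18 gives the remaining conditions of the last row. ∎

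## 6 Conclusions

For $\mathbf{Ex}^a$ with any $a$, and for $\mathbf{Bc}$ and $\mathbf{Bc}^*$, Theorem 7 decides every inclusion among the six kinds of inaccurate data introduced in [8]. For $\mathbf{Bc}^a$ with $a$ finite and positive, one case remains. We have not determined whether $a'=a$ is possible in Theorem 14(b). This does not affect the answers to Jain's questions, which concern the threshold densities.
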